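# A Short Proof and Three Corrections for Set-Valued Minimax Theorems under Cone-Convexities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the four minimax theorems of Lin, Ansari, and Lai. Their Theorem 4.3 concerns compact-valued real mappings on compact convex sets, semicontinuous and quasi-convex–quasi-concave in a set-valued sense. We prove it in full by one induction, without a fixed-point, separation, or minimax theorem, and show that its additional hypothesis is necessary. Their Theorems 4.1, 4.5, and 4.9 are false as stated. We give counterexamples and derive corrected versions, with changed hypotheses or conclusions, from the same induction.

## 1. Introduction

Two classical forms of the minimax theorem are due to Fan [1], for convex-like functions, and to Sion [2], for quasi-convex functions. Lin, Ansari, and Lai [3] stated set-valued versions of both. Their Theorems 4.1 and 4.3 concern real values, and their Theorems 4.5 and 4.9 concern values ordered by a cone. None is singled out as the main theorem. We take [3, Theorem 4.3] in that role, because the other three are false and so cannot be proved at their stated strength.

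The proof of [3, Theorem 4.3] uses the Fan–Browder fixed-point theorem. Ours uses the connectedness of an interval. This idea goes back to Wu [4] and Joó [5], and it underlies the elementary proofs of Sion's theorem by Komiya [6], Kindler [7], and Frenk and Kassay [8]. Simons [9] used it to treat the theorems of Fan and Sion together. Our argument is a shortening of Komiya's, and Remark 4.2 lists the steps that disappear. We have not compared it line by line with [7, 8], and we claim no priority over them for the scalar argument.

Section 2 fixes the notation. Section 3 converts cone-convexities into properties of real functions. Section 4 contains the short proof (Lemma 4.1 and Theorem 4.3), followed by the counterexamples and corrected theorems. Section 5 gives a consequence for saddle points.

## 2. Preliminaries

Let $X,Y$ be nonempty sets, $Z\ne\{0\}$ a real Hausdorff topological vector space, and $C\subset Z$ a closed convex pointed cone with nonempty interior. Let $C^*$ be the set of continuous linear functionals that are nonnegative on $C$. When $Z=\mathbb R$, we take $C=\mathbb R_+$. **All set-valued mappings have nonempty compact values.** We write
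$$F(x,Y)=\bigcup_{y\in Y}F(x,y),\qquad F(X,y)=\bigcup_{x\in X}F(x,y).$$

**Definition 2.1.** For $A\subset Z$, put
$$\operatorname{Max}A=\{z\in A:A\cap(z+C)=\{z\}\},\qquad \operatorname{Max}_wA=\{z\in A:A\cap(z+\operatorname{int}C)=\emptyset\}.$$
Replacing $C$ by $-C$ defines $\operatorname{Min}A$ and $\operatorname{Min}_wA$.

**Definition 2.2.** A set-valued mapping $G$ is *lower semicontinuous* if $\{t:G(t)\cap N\neq\emptyset\}$ is open for every open $N$. It is *upper semicontinuous* if $\{t:G(t)\subset N\}$ is open for every open $N$.

**Lemma 2.3.** *Let $h:Z\to\mathbb R$ be continuous. If $G$ is lower (upper) semicontinuous, then so is the real function $t\mapsto\max h(G(t))$.*

*Proof.* The maximum exceeds $\alpha$ exactly when $G(t)$ meets $\{h>\alpha\}$. It is less than $\alpha$ exactly when $G(t)\subset\{h<\alpha\}$. ∎

The remaining facts are needed only for values ordered by a cone. Call $h:Z\to\mathbb R$ *increasing* if $u'-u\in\operatorname{int}C$ implies $h(u)<h(u')$. A continuous increasing function satisfies $h(u)\le h(u')$ whenever $u'-u\in C$. Every nonzero element of $C^*$ is increasing.

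Fix $k\in\operatorname{int}C$. For $v\in Z$, the Gerstewitz function $\xi_v(u)=\min\{t\in\mathbb R:u\in v+tk-C\}$ is real-valued, continuous, and increasing [10], and
$$\xi_v(u)\le t\iff u\in v+tk-C.\tag{2.1}$$
Finally, every nonempty compact $A\subset Z$ satisfies $A\subset\operatorname{Min}A+C$ (see [11]).

## 3. Cone-Convexities

We use the terminology of [3].

**Definition 3.1.** Let $G$ map a convex set into the subsets of $Z$, and write $t_\lambda=\lambda t_1+(1-\lambda)t_2$. Each condition below is required for all $t_1,t_2$, all $\lambda\in[0,1]$, and all $z\in Z$. The mapping $G$ is

- (a) *above-$C$-quasi-convex* if $\{t:G(t)\subset z-C\}$ is convex;
- (b) *above-naturally $C$-quasi-convex* if $G(t_\lambda)\subset\operatorname{co}(G(t_1)\cup G(t_2))-C$;
- (c) *above-$C$-concave* if $\lambda G(t_1)+(1-\lambda)G(t_2)\subset G(t_\lambda)-C$;
- (d) *above-properly $C$-quasi-concave* if $G(t_1)\subset G(t_\lambda)-C$ or $G(t_2)\subset G(t_\lambda)-C$.

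Since $z-C$ is convex, (b) implies (a).

**Definition 3.2.** A mapping $F:X\times Y\rightrightarrows Z$ is *above-$C$-convex-like in $x$* if, given $x_1,x_2\in X$ and $\lambda\in[0,1]$, some $x'\in X$ satisfies
$$F(x',y)\subset\lambda F(x_1,y)+(1-\lambda)F(x_2,y)-C\quad\text{for all }y.$$
It is *above-$C$-concave-like in $y$* if, given $y_1,y_2\in Y$ and $\lambda\in[0,1]$, some $y'\in Y$ satisfies
$$\lambda F(x,y_1)+(1-\lambda)F(x,y_2)\subset F(x,y')-C\quad\text{for all }x.$$
It is *below-$C$-concave-like in $y$* if the last inclusion is replaced by $F(x,y')\subset\lambda F(x,y_1)+(1-\lambda)F(x,y_2)+C$.

Here $x'$ and $y'$ do not depend on the other variable, as in [1] and [3, (4.19)]. Our counterexamples therefore also apply if such dependence is allowed.

**Proposition 3.3.** *Let $\ell\in C^*$ and $v\in Z$.*

1. *The function $\max\ell(G(\cdot))$ is quasi-convex under (b), and quasi-concave under (c) or (d).*
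2. *The function $\max\xi_v(G(\cdot))$ is quasi-convex under (a), and quasi-concave under (d).*
3. *Under the two "above" conditions of Definition 3.2, $g=\max\ell(F)$ satisfies, respectively,*
$$g(x',\cdot)\le\lambda g(x_1,\cdot)+(1-\lambda)g(x_2,\cdot),\qquad g(\cdot,y')\ge\lambda g(\cdot,y_1)+(1-\lambda)g(\cdot,y_2).$$

*Proof.* For $h=\ell$ or $h=\xi_v$, the inclusion $A\subset B-C$ gives $\sup h(A)\le\sup h(B)$. Apply this to the defining inclusions, using
$$\sup\ell(\operatorname{co}A)=\sup\ell(A),\qquad \sup\ell(\lambda A+(1-\lambda)B)=\lambda\sup\ell(A)+(1-\lambda)\sup\ell(B).$$
This proves everything except quasi-convexity under (a), which follows from (2.1). ∎

When $Z=\mathbb R$, the identity is both an element of $C^*$ and a Gerstewitz function, so all three parts apply to the plain maximum.

## 4. Minimax Theorems for Set-Valued Mappings

The following lemma carries the whole argument.

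**Lemma 4.1.** *Let $X,Y$ be convex subsets of real vector spaces, and let $g:X\times Y\to\mathbb R$. Suppose that, along every segment, $g$ is quasi-convex and lower semicontinuous in $x$, and quasi-concave and upper semicontinuous in $y$. Then, for all $y_1,\dots,y_n\in Y$,*
$$\inf_{x\in X}\max_{1\le i\le n}g(x,y_i)\le w:=\sup_{y\in Y}\inf_{x\in X}g(x,y).\tag{4.1}$$

*Proof.* We use induction on $n$, the case $n=1$ being trivial. Let $n\ge2$ and $\alpha>w$, and put
$$K=\{x:g(x,y_i)\le\alpha\text{ for }3\le i\le n\},\qquad A_j=\{x\in K:g(x,y_j)\le\alpha\}\quad(j=1,2).$$
It suffices to show that $A_1$ meets $A_2$. Suppose it does not.

For $y\in[y_1,y_2]$, the convex set $S(y)=\{x\in K:g(x,y)<\alpha\}$ is nonempty, by the induction hypothesis for $y,y_3,\dots,y_n$. By quasi-concavity, it lies in $A_1\cup A_2$. The sets $A_1,A_2$ cut each segment of $S(y)$ into two disjoint closed parts, so $S(y)\subset A_{j(y)}$ for exactly one index $j(y)$.

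By upper semicontinuity, a point of $S(y)$ also belongs to $S(y')$ for all $y'\in[y_1,y_2]$ near $y$. Thus $j$ is locally constant, hence constant, on $[y_1,y_2]$. But $j(y_1)=1$ and $j(y_2)=2$, a contradiction. ∎

**Remark 4.2.** Komiya's proof [6], which is also the one followed in the recent paper [12], has two lemmas. The first treats two points, using two levels $\alpha<\beta$, two nested families of level sets, and a limit argument passing between them. The second is an induction that replaces $X$ by a smaller compact set and treats the empty case separately.

Above, the induction hypothesis is used only to make the *strict* level set $S(y)$ nonempty. Strictness makes $j$ locally constant at once. The second level, the limit argument, the separate two-point lemma, and the case distinction all disappear, and the induction needs no compactness.

For $F:X\times Y\rightrightarrows\mathbb R$, put $g(x,y)=\max F(x,y)$, define $w$ as in (4.1), and let
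$$a=\sup_{y\in Y}\inf F(X,y),\qquad b=\inf_{x\in X}\sup F(x,Y)=\inf_{x\in X}\sup_{y\in Y}g(x,y).$$
Clearly $a\le w\le b$. The statements in [3] presuppose that these extrema are attained, and write $a$ and $b$ as
$$\max\bigcup_{y}\min\bigcup_{x}F(x,y)\qquad\text{and}\qquad\min\bigcup_{x}\max\bigcup_{y}F(x,y).$$
Hypothesis (iii) of [3, Theorem 4.3] is
$$\text{for every }y\in Y\text{ there is }x_y\in X\text{ with }\max F(x_y,y)\le a.\tag{H}$$

**Theorem 4.3.** *Let $X,Y$ be convex subsets of real topological vector spaces, with $X$ compact. Let $F:X\times Y\rightrightarrows\mathbb R$ be lower semicontinuous in $x$ and upper semicontinuous in $y$. Assume that*

- *(i) each $F(\cdot,y)$ is above-$\mathbb R_+$-quasi-convex;*
- *(ii) each $F(x,\cdot)$ is above-$\mathbb R_+$-concave or above-properly $\mathbb R_+$-quasi-concave.*

*Then some $\bar x\in X$ satisfies $\sup F(\bar x,Y)=b=w$. Moreover, $a=b$ if and only if* (H) *holds.*

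*Proof.* By Lemma 2.3 and Proposition 3.3, Lemma 4.1 applies to $g$. By (4.1), the closed sets
$$\{x\in X:g(x,y)\le\alpha\},\qquad y\in Y,\ \alpha>w,$$
have the finite intersection property. Let $\bar x$ lie in all of them (any point will do if $w=+\infty$). Then $b\le\sup_y g(\bar x,y)\le w\le b$.

If (H) holds, then $w\le a$, so $a=b$. Conversely, if $a=b$, then (H) holds with $x_y=\bar x$. ∎

**Remark 4.4.** The implication (H) $\Rightarrow a=b$, with $Y$ also compact, is [3, Theorem 4.3].

Lower semicontinuity is worded with sequences in [3], although it is used there in the sense of Definition 2.2. That theorem holds under the sequential wording too, since $g$ is still lower semicontinuous along segments in $x$. Indeed, Lemma 4.1 applied to $(y,x)\mapsto-g(x,y)$ shows that the closed sets $\{y:g(x,y)\ge\beta\}$, for $x\in X$ and $\beta<b$, have the finite intersection property. Compactness of $Y$ gives $w\ge b$, and (H) gives $w\le a$.

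We turn to the statements without linear structure. In [3, Theorem 4.1], it is asserted that $a=b$ when $X,Y$ are compact and $F$ is semicontinuous as above, above-$\mathbb R_+$-convex-like in $x$, and *below*-$\mathbb R_+$-concave-like in $y$. For $F:X\times Y\rightrightarrows Z$, write
$$M=\operatorname{Max}\bigcup_{y\in Y}\operatorname{Min}_wF(X,y),\qquad \Gamma=\bigcup_{x\in X}\operatorname{Max}_wF(x,Y).$$
In [3, Theorem 4.5], it is asserted that $M\subset\operatorname{Min}(\operatorname{co}\Gamma)+C$ under the corresponding cone assumptions, joint upper semicontinuity, and
$$M\subset\operatorname{Min}_wF(X,y)+C\quad\text{for all }y\in Y.\tag{4.2}$$

**Example 4.5.** Let $X=Y=[0,1]$, $Z=\mathbb R$, and $F(x,y)=[0,1]$ for all $x,y$. This constant mapping has all the continuity and convexity properties defined above. We have $a=0$, $b=1$, $M=\{0\}$, and $\Gamma=\{1\}$, and (4.2) holds. Hence [3, Theorems 4.1 and 4.5] are both false.

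The faulty step is the inclusion [3, (4.14)]. It is justified for the largest element of each $F(x,y_i)$, but not for every element.

**Example 4.6.** Adding (H) is not enough. On $[0,1]^2$, let $F(x,y)=[0,(x-y)^2]$. This mapping is continuous. It is above-$\mathbb R_+$-convex-like in $x$ because $(x-y)^2$ is convex in $x$, and below-$\mathbb R_+$-concave-like in $y$ because $\min F\equiv0$. Condition (H) holds with $x_y=y$. Nevertheless, $a=0$ and $b=1/4$.

The correction is to add (H) and also to change "below" to "above". Neither change affects single-valued mappings.

**Theorem 4.7.** *Let $X$ be a compact space and $Y$ a set. Let $F:X\times Y\rightrightarrows\mathbb R$ be lower semicontinuous and above-$\mathbb R_+$-convex-like in $x$, and above-$\mathbb R_+$-concave-like in $y$. Then the conclusions of Theorem 4.3 hold.*

*Proof.* It suffices to prove (4.1), since the rest of the proof of Theorem 4.3 is unchanged. Following an idea of Borwein and Zhuang [13], put
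$$P=\{u\in\mathbb R^n:\text{some }x\in X\text{ satisfies }g(x,y_i)\le u_i\text{ for all }i\}.$$
By Proposition 3.3(3), $P$ is convex. Let $\Delta\subset\mathbb R^n$ be the probability simplex. For $p\in\Delta$, repeated use of the same proposition gives $y\in Y$ with $\sum_ip_ig(\cdot,y_i)\le g(\cdot,y)$. Hence $\inf_{u\in P}\langle u,p\rangle\le w$.

Apply Lemma 4.1 to $\langle u,p\rangle$ on $P\times\Delta$ and to the vertices of $\Delta$. This gives $\inf_{u\in P}\max_iu_i\le w$, which is (4.1). ∎

Next, [3, Theorem 4.9] asserts that $M\subset\operatorname{Min}\Gamma+C$ under the following assumptions. The sets $X,Y$ are compact and convex. The mapping $F$ is lower semicontinuous in $x$ and continuous in $y$. It satisfies Definition 3.1(b) in $x$, and (c) or (d) in $y$. Finally, (4.2) holds, and for every continuous increasing $h$ and every $y\in Y$ there is $x_y\in X$ with
$$\max h(F(x_y,y))\le\sup_{y'\in Y}\inf h(F(X,y')).\tag{4.3}$$

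**Example 4.8.** Let $X=Y=[0,1]$, $Z=\mathbb R^2$, and $C=\mathbb R^2_+$. Put
$$F(x,y)=\{0\}\times[-p(x,y),0],\qquad p(x,y)=\frac{xy}{x^3+y^3},\qquad p(0,0)=0.$$
Then $F$ is continuous in each variable separately. Since $0\in F(x,y)\subset-C$, it satisfies all of Definition 3.1(a)–(d) in each variable.

Every point of a subset of $\{0\}\times\mathbb R$ is both weakly minimal and weakly maximal in that subset. As $p(t,t)=1/(2t)$ for $t>0$, we obtain
$$\bigcup_{y\in Y}\operatorname{Min}_wF(X,y)=\Gamma=\{0\}\times(-\infty,0].$$
Thus $M=\{0\}$, and (4.2) holds. Each $F(X,y)$ is compact and $F(X,0)=\{0\}$, so both sides of (4.3) equal $h(0)$, with all extrema attained. However, $\operatorname{Min}\Gamma=\emptyset$. Hence [3, Theorem 4.9] is false.

The following theorem and its corollary replace both cone statements.

**Theorem 4.9.** *Let $X,Y$ be compact, and let $F:X\times Y\rightrightarrows Z$ be lower semicontinuous in $x$ and upper semicontinuous in $y$. Let $v\in Z$ satisfy*
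$$\text{for every }y\in Y\text{ there is }x\in X\text{ with }F(x,y)\subset v-C.\tag{4.4}$$
*In (A) and (B), assume also that $X,Y$ are convex subsets of real topological vector spaces.*

- *(A) If $F$ is above-$C$-quasi-convex in $x$ and above-properly $C$-quasi-concave in $y$, then $F(\bar x,Y)\subset v-C$ for some $\bar x\in X$, and $v\in\Gamma+C$.*
- *(B) If $F$ is above-naturally $C$-quasi-convex in $x$, and each $F(x,\cdot)$ is above-$C$-concave or above-properly $C$-quasi-concave, then $v\in\operatorname{cl}(\operatorname{co}\Gamma+C)$.*
- *(C) If $F$ is above-$C$-convex-like in $x$ and above-$C$-concave-like in $y$, then $v\in\operatorname{cl}(\operatorname{co}\Gamma+C)$.*

*Proof.* By Lemma 2.3 and the compactness of $Y$, any continuous increasing $h$ attains its maximum on each $F(x,Y)$. Every maximizer belongs to $\Gamma$. In particular, $\Gamma\neq\emptyset$.

Take $h=\xi_v$ in case (A), and any nonzero $h\in C^*$ in cases (B) and (C). By Lemma 2.3 and Proposition 3.3, $g=\max h(F)$ has the properties used in the proof of Theorem 4.3 or Theorem 4.7. By (4.4), its value $w$ is at most $h(v)$. Hence there are $\bar x\in X$ and $z\in\Gamma$ with
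$$h(z)=\max h(F(\bar x,Y))\le h(v).\tag{4.5}$$
In case (A), $h(v)=0$, and (2.1) gives both conclusions.

In the other cases, suppose that $v\notin D:=\operatorname{cl}(\operatorname{co}\Gamma+C)$. Then $v+tk\notin D$ for some $t>0$. The convex set $D$ has an interior point, so the Hahn–Banach theorem gives a nonzero continuous linear $h$ with $h(v+tk)\le\inf h(D)$. Since $D+C\subset D$, we have $h\in C^*$, and so $h(k)>0$. Thus $h(v)<h(z)$ for all $z\in\Gamma$, contrary to (4.5). ∎

**Corollary 4.10.** *In Theorem 4.9, replace (4.4) by (4.2) and (4.3). Then $M\subset\Gamma+C$ in case (A), and $M\subset\operatorname{cl}(\operatorname{co}\Gamma+C)$ in cases (B) and (C). Furthermore,*

- *in case (A), $M\subset\operatorname{Min}\Gamma+C$ if $\Gamma$ is compact;*
- *in cases (B) and (C), $M\subset\operatorname{Min}(\operatorname{co}\Gamma)+C$ if $\operatorname{co}\Gamma$ is compact.*

*Proof.* Let $v\in M$. By (4.2), each $F(X,y')$ meets $v-C$. So the right side of (4.3) is at most $0$ for $h=\xi_v$, and (2.1) gives (4.4). Now apply Theorem 4.9. The last two assertions follow because, for nonempty compact $A$, the set $A+C$ is closed and equals $\operatorname{Min}A+C$. ∎

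**Remark 4.11.** Under the properly quasi-concave alternative, [3, Theorem 4.9] therefore becomes true when the outer $\operatorname{Min}$ is deleted. Under the concave alternative, we obtain only the closed convex hull form, and we do not know whether $M\subset\Gamma+C$ holds. The argument of [3] does not settle this: contrary to [3, Remark 3.15], $\xi_v$ need not preserve concavity. For instance, with $C=\mathbb R^2_+$ and $k=(1,1)$, we have $\xi_0(y,-y)=|y|$.

## 5. Saddle Points for Set-Valued Mappings

As in [3], a pair $(\bar x,\bar y)$ is an *$\mathbb R_+$-saddle point* of $F$ if $F(\bar x,\bar y)$ is a single number equal to both $\max F(\bar x,Y)$ and $\min F(X,\bar y)$.

**Theorem 5.1.** *Assume* (H) *and the hypotheses of Theorem 4.3 or Theorem 4.7. If $Y$ is compact and $F$ is lower semicontinuous in $y$, then $F$ has an $\mathbb R_+$-saddle point.*

*Proof.* Choose $\bar x$ with $\sup F(\bar x,Y)=b=a$. The inequality $\inf F(X,y)<\alpha$ says that some $F(x,y)$ meets $(-\infty,\alpha)$, which is an open condition on $y$. So $y\mapsto\inf F(X,y)$ is upper semicontinuous and attains its supremum $a$ at some $\bar y$. Every $z\in F(\bar x,\bar y)$ then satisfies
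$$a=\inf F(X,\bar y)\le z\le\sup F(\bar x,Y)=a.\qquad ∎$$
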